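# Shallowest Cutting-Plane Proofs in the 0/1-Cube Can Be Superexponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inequality of Chvátal depth $d$ in $n$ variables has a cutting-plane proof of depth $d$ and length $O(n^d)$. Eisenbrand and Schulz used this estimate to turn their depth bounds for polytopes in the 0/1-cube into length bounds. We show that, for proofs of minimum depth, the exponent $d$ cannot be replaced by $(1-2\varepsilon)d$ for any $\varepsilon>0$. This holds even in the cube, and even when $d$ is proportional to $n$.

For every $\varepsilon>0$ we construct polytopes in $[0,1]^n$, given by $O(n)$ inequalities, and inequalities of depth $d=\Theta_\varepsilon(n)$ all of whose proofs of depth $d$ have length at least $n^{(1-\varepsilon)d}$. All coefficients have $O(n\log n)$ bits. The same inequalities have proofs of depth $d+1$ and length at most $2^n$, and proofs of depth and length at most $(1+\varepsilon)d$.

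## 1. Introduction

Cutting-plane proofs, introduced by Chvátal [2], certify that a linear inequality holds for all integer solutions of a system $Ax\leqslant b$. Such a proof is a list of inequalities $a_ix\leqslant b_i$ with integral $a_i$, called its *lines*, that ends with the inequality to be proved. For each $i$, some nonnegative combination of rows of the system and earlier lines must have the form $a_ix\leqslant b_i'$ with $\lfloor b_i'\rfloor\leqslant b_i$. Rounding all $b_i$ down preserves this property, so we take them to be integers.

The *length* of a proof is its number of lines. Rows of the system have *depth* 0, and the depth of a line is one more than the largest depth used in its combination. A proof has the depth of its last line. The depth of an inequality is the least depth of a proof of it. The two measures are linked as follows.

**Theorem 1.1 (Chvátal, Cook, and Hartmann [3]).** *Consider an integral system in $n\geqslant2$ variables that has an integer solution. Every inequality of depth $d$ has a cutting-plane proof of length at most $(n^{d+1}-1)/(n-1)$.*

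This proof can be taken to have depth $d$. Indeed, by choosing basic dual solutions one can derive each line from at most $n$ inequalities of smaller depth.

Eisenbrand and Schulz [7] proved that the Chvátal rank of a polytope in $[0,1]^n$ is $O(n^2\log n)$, and they obtained a bound on proof length from Theorem 1.1. The first step of this argument is now understood: the largest rank is $\Theta(n^2)$, by results of Rothvoß and Sanità [17] and Del Pia [5]. Here we examine the second step.

That step looks wasteful in the cube. Already for $d$ linear in $n$ it gives length $2^{\Theta(n\log n)}$, although the cube has only $2^n$ vertices and $3^n$ faces. Moreover, it counts the nodes of a full $n$-ary tree, whereas a proof may use a line many times. One might therefore expect that a proof of minimum depth can always be compressed to length $2^{O(n)}$, at least when the system has few rows.

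**Main Results.** We show that this is false, and that almost the whole exponent in Theorem 1.1 can be needed.

**Theorem 1.2.** *For every $\varepsilon\in(0,1)$ there is an integer $K$ such that the following holds for all sufficiently large $d$. Let $n=5Kd+5$. There are an integral system in $n$ variables, consisting of the bounds of the 0/1-cube and fewer than $n$ further rows, and an inequality of depth exactly $d$, all with coefficients of $O(n\log n)$ bits, such that*

*(a) every proof of the inequality of depth $d$ has length at least $n^{(1-\varepsilon)d}$;*

*(b) it has a proof of depth at most $d+1$ and length at most $2^n$;*

*(c) it has a proof of length, and hence depth, at most $(1+\varepsilon)d$.*

Part (a) places no restriction on the coefficients in the proof or on the reuse of lines. Thus a small relative saving in depth raises the required length from linear to $2^{\Theta(n\log n)}$. The integer hull in our example is the cube cut by one cardinality constraint. The hard inequality supports this hull but does not define a facet of it.

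The idea is as follows. To reach the inequality in $d$ rounds, each round must enlarge an average of earlier coefficient vectors by a fixed factor. Read backwards, the proof has to write each shrunken integer vector as an average of integer vectors. One variable, with a very large coefficient, records the cost of these roundings. We arrange that the cheapest rounding is unique and that the target can afford no other. The forced roundings then branch, and they rarely meet again.

**Related Work.** Exponential lower bounds on proof length appear in [3], in the work of Pudlák [15], and in that of Garg, Göös, Kamath, and Sokolov [9]. These bounds hold at every depth and do not exceed $2^{O(n)}$. For unsatisfiable formulas no more is possible, because cutting planes simulate resolution [4].

Trade-offs in the opposite direction are known. Fleming, Pitassi, and Robere [8], de Rezende et al. [6], and Göös et al. [10] give formulas whose short cutting-plane refutations must have depth far above $n$. For resolution, Berkholz [1] showed that minimum width can force very large depth, and Razborov [16] showed that small width can force tree-like size far above $2^n$. We know of no earlier superexponential lower bound for cutting-plane proofs of minimum depth in the cube.

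Our polytope starts from a cardinality constraint and one fractional point. The observation that cuts with large right-hand side move such a point only slowly is due to Chvátal, Cook, and Hartmann [3]. It is also used in [7, Section 5] and by Pokutta and Stauffer [14]. We further use the convex extension of submodular functions of Lovász [11], in the form developed by Murota [12], and an energy argument in the manner of Nash [13].

Section 2 collects facts about rounding. Section 3 defines the polytope and constructs three proofs of the target inequality. Section 4 gives an invariant of arbitrary proofs and determines the depth. We choose the coefficients in Section 5 and prove the lower bound on the length in Section 6.

## 2. Preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector, $\chi^B$ for the incidence vector of $B$, and $x(S)$ for $\sum_{i\in S}x_i$. Floors and inequalities between vectors are taken componentwise, and $\|\cdot\|$ is the maximum norm.

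Fix an even integer $K\geqslant20/\varepsilon$. Throughout, $d$ is sufficiently large in terms of $K$, and asymptotic notation refers to $d\to\infty$. Put
$$\delta=Kd+1,\qquad m=Kd,\qquad \alpha=1+1/\delta,\qquad \kappa=\delta^{d+1},\qquad R=\lceil\sqrt d\,\ln d\rceil .$$
Note that $\delta$ is odd and $\alpha^{d+1}<1.1$.

For $r\in\{0,\dots,\delta\}$ and $a\in\mathbb Z$, let
$$\varphi_r(a)=\Big\lfloor\frac{\delta a+r}{\delta+1}\Big\rfloor .$$
We apply $\varphi_r$ to vectors componentwise, with the same $r$ in every component. We have $|\varphi_r(a)-a/\alpha|<1$, and the average of $\varphi_r(a)$ over $r$ is $a/\alpha$. For fixed $a$, the difference $\varphi_r(a+1)-\varphi_r(a)$ is 0 for exactly one $r$ and is 1 for all others.

A *trajectory* from $v\in\mathbb Z^m$ at level $k$ is a sequence $v_k=v,v_{k-1},v_{k-2},\dots$ with $v_{l-1}=\varphi_{r_l}(v_l)$. In a *random trajectory*, the $r_l$ are independent and uniform.

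**Lemma 2.1.** *Let $k\leqslant d$. With probability at least $3/4$, a random trajectory from $v$ at level $k$ satisfies $\|v_l-\alpha^{l-k}v\|\leqslant R-1$ for all $0\leqslant l\leqslant k$.*

**Proof.** Each component of
$$v_l-\alpha^{l-k}v=\sum_{i=l+1}^k\alpha^{l-i+1}(v_{i-1}-v_i/\alpha)$$
is a sum of at most $d$ martingale differences of absolute value at most 1. By Azuma's inequality and a union bound, the probability of failure is at most $2m(d+1)\exp(-(R-1)^2/(2d))=o(1)$. ∎

For $g:\mathbb Z^m\to\mathbb R$ and $i\neq j$, define
$$\Delta_{ij}g(v)=g(v+e_i)+g(v+e_j)-g(v)-g(v+e_i+e_j),$$
and extend $g$ to $\mathbb R^m$ by
$$\bar g(z)=\int_0^1g(\lfloor z+\xi\mathbf 1\rfloor)\,d\xi .$$
For integral $v$, the value $\bar g(v/\alpha)$ is the average of $g(\varphi_r(v))$ over $r$. The next lemma is known from the theory of L-convex functions [12]. We include the short proof.

**Lemma 2.2.** *Suppose $g(v+\mathbf 1)=g(v)+1$ for all $v$. Then $\bar g(z+s\mathbf 1)=\bar g(z)+s$ for all real $s$. If also $\Delta_{ij}g\geqslant0$ for all $i\ne j$, then $\bar g$ is convex.*

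**Proof.** The integrand increases by 1 when $\xi$ does, which gives the first claim.

The function $\bar g$ is continuous. Off the hyperplanes $z_i-z_j\in\mathbb Z$, its $i$-th partial derivative is $g(v+e_i)-g(v)$, where $v$ is the value of $\lfloor z+\xi\mathbf 1\rfloor$ just before component $i$ jumps. This derivative is constant on each cell of the arrangement. Suppose $z$ crosses a single hyperplane, with $z_i-z_j$ increasing. Then the consecutive jumps of $j$ and $i$ change order, and the gradient changes by $\Delta_{ij}g(v)\,(e_i-e_j)$ for some $v$. Hence $\bar g$ is convex along generic lines, and so along all lines by continuity. ∎

## 3. The Polytope and Three Proofs

Let $c\in\mathbb Z^m$ satisfy $c\geqslant\delta^2\mathbf 1$, and put
$$T_k=2\delta\alpha^kc,\qquad M_k(z)=\max_j\,(z-T_k)_j .$$
Let $v^*\in\mathbb Z^m$ satisfy $\|v^*-T_d\|\leqslant1$. Sections 3 and 4 apply to every such pair $c,v^*$.

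The variables are $x\in[0,1]^{4\delta}$, $y\in[0,1]^m$, and $y_0\in[0,1]$, so $n=4\delta+m+1=5Kd+5$. The polytope $P$ is defined by these bounds and the rows
$$\mathbf 1x-2\delta x_i\leqslant\delta\qquad(i=1,\dots,4\delta),\tag{1}$$
$$\mathbf 1x-2\delta\,cy\leqslant\delta,\tag{2}$$
$$\mathbf 1x-2\delta(c-\mathbf 1)y-2\delta\kappa\,y_0\leqslant\delta,\tag{3}$$
$$\mathbf 1x-2\delta\kappa\|c\|\,y_0\leqslant\delta.\tag{4}$$
Adding the rows (1) gives $\mathbf 1x\leqslant2\delta$. A 0/1-solution with $\mathbf 1x>\delta$ would have $x=\mathbf 1$ by (1), which is therefore impossible. So the integer points of $P$ are exactly the 0/1-points with $\mathbf 1x\leqslant\delta$.

### 3.1. The Target Inequality

Define functions on $\mathbb Z^m$ by
$$g_0=M_0,\qquad g_k(v)=\frac1\delta\sum_{r=0}^{\delta}g_{k-1}(\varphi_r(v))=\alpha\,\bar g_{k-1}(v/\alpha).$$
Thus $\delta^kg_k(v)$ is the sum of the integers $M_0(v_0)$ over all choices of $r_k,\dots,r_1$.

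**Lemma 3.1.** *We have $\bar g_0=M_0$. For $0\leqslant k\leqslant d$, the following hold.*

*(i) $g_k(v+\mathbf 1)=g_k(v)+1$. If $k\geqslant1$, then $\bar g_k(z)=\alpha\bar g_{k-1}(z/\alpha)$ for all $z\in\mathbb Z^m+\mathbb R\mathbf 1$.*

*(ii) $M_k\leqslant\bar g_k\leqslant M_k+2k+1$.*

*(iii) $\delta^k\Delta_{ij}g_k(v)$ is the number of sequences $r_k,\dots,r_1$ that carry $v,\,v+e_i,\,v+e_j$ to $v_0,\,v_0+e_i,\,v_0+e_j$, for some $v_0$ at which both $i$ and $j$ attain the maximum in $M_0$. In particular, $\bar g_k$ is convex.*

**Proof.** The vector $T_0$ is integral and taking floors commutes with taking maxima, so $\bar g_0=M_0$. Statement (i) follows by induction from Lemma 2.2.

For a random trajectory, $g_k(v)=\alpha^k\,\mathbb E\,M_0(v_0)$. Here $v_0$ has mean $v/\alpha^k$ and lies within distance $k$ of it. The function $M_0$ is convex and 1-Lipschitz, and $\alpha^kM_0(v/\alpha^k)=M_k(v)$. Hence $M_k\leqslant g_k\leqslant M_k+2k$. The same reasoning, applied to $\lfloor z+\xi\mathbf 1\rfloor$, gives (ii).

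A composition of maps $\varphi_r$ either translates the unit square at $v$ in directions $i,j$ or collapses one of its sides. In the second case it contributes 0 to $\delta^k\Delta_{ij}g_k(v)$. In the first case it contributes $\Delta_{ij}M_0(v_0)$, which is 1 if both $i$ and $j$ attain the maximum and 0 otherwise. This proves (iii), and convexity follows from Lemma 2.2. ∎

Put $v^\circ=v^*+2d\,\mathbf 1$. The *target inequality* is
$$\mathbf 1x-(4\delta c-v^\circ)y-\big(\kappa g_d(v^\circ)+2d\big)y_0\leqslant\delta.\tag{5}$$
Its coefficients are integers, and $4\delta c-v^\circ\geqslant0$. By Lemma 3.1(ii),
$$2d-1\leqslant g_d(v^\circ)\leqslant4d+2.\tag{6}$$

### 3.2. The Upper Bounds

All three proofs use the same rounding step.

**Lemma 3.2.** *Let $t\in\mathbb Z^m_{\geqslant0}$ and $t_0\in\mathbb R$, and let $b\geqslant\delta$ be an integer. Suppose that $x(S)-ty-t_0y_0\leqslant b+1$ is a nonnegative combination of rows and earlier lines. Then, for every integer $t_0'>t_0$, the inequality $x(S)-ty-t_0'y_0\leqslant b$ can be derived in one step from the rows and the same lines.*

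**Proof.** Row (4) and $x\geqslant0$ give $x(S)-2\delta\kappa\|c\|y_0\leqslant\delta$. Combine this, with a small weight $\lambda>0$, with $1-\lambda$ times the given inequality. The right-hand side falls below $b+1$. For small $\lambda$, the coefficients of $y$ and $y_0$ are at least $-t$ and $-t_0'$. Lower them to these values using $y\geqslant0$ and $y_0\geqslant0$, and round. ∎

**Proposition 3.3.** *Inequality (5) has a proof of depth at most $d$.*

**Proof.** Let $I_k(S,v)$ denote the inequality
$$x(S)-(|S|c-v)y-\big(\kappa g_k(v)+2k\big)y_0\leqslant\delta.$$
Call $(S,v)$ *admissible at level $k$* if $v$ is integral,
$$|S|\geqslant4\delta-4(d-k),\qquad\text{and}\qquad\|v-\alpha^{k-d}v^\circ\|\leqslant d-k.$$
Such a pair satisfies $|S|\geqslant3\delta$ and $T_k\leqslant v\leqslant T_k+(3d+1)\mathbf 1$, so $|S|c-v\geqslant0$. We derive $I_k(S,v)$ for all admiss pairs, at depth at most $k$. This suffices, because (5) is $I_d(\{1,\dots,4\delta\},v^\circ)$.

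Let $k=0$, $s=|S|$, and $\rho=M_0(v)$. Then $0\leqslant\rho\leqslant3d+1\leqslant s-2\delta$. Add the rows (1) with $i\notin S$, $s-2\delta-\rho$ times row (2), and $\rho$ times row (3). Division by $2\delta$ yields
$$x(S)-\big((s-2\delta)c-\rho\mathbf 1\big)y-\kappa\rho\,y_0\leqslant\delta.\tag{7}$$
Since $v\leqslant2\delta c+\rho\mathbf 1$ and $y\geqslant0$, the inequality $I_0(S,v)$ is a nonnegative combination of rows.

Let $k\geqslant1$. Choose a random size from $\{\lfloor s/\alpha\rfloor,\lceil s/\alpha\rceil\}$ with mean $s/\alpha$, a uniform subset $S'\subseteq S$ of that size, and a uniform $r$. Since $s/\alpha>s-4$, the pair $(S',\varphi_r(v))$ is admissible at level $k-1$. Multiplying the expectation of $I_{k-1}(S',\varphi_r(v))$ by $\alpha$ gives
$$x(S)-(sc-v)y-\big(\kappa g_k(v)+2\alpha(k-1)\big)y_0\leqslant\delta+1.$$
As $\alpha(k-1)<k$, Lemma 3.2 yields $I_k(S,v)$. ∎

With one more round, a single vector $v$ per level is enough.

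**Proposition 3.4.** *Inequality (5) has a proof of depth at most $d+1$ and length at most $2^n$.*

**Proof.** Let $w_0=T_0$ and $w_k=\lfloor\alpha w_{k-1}\rfloor$, so that $T_k-2k\mathbf 1\leqslant w_k\leqslant T_k$. For $0\leqslant k\leqslant d$ and $|S|\geqslant4\delta-4(d+1-k)$, consider
$$x(S)-(|S|c-w_k)y-2k\,y_0\leqslant\delta.$$
For $k=0$ this is (7) with $\rho=0$. Averaging over subsets as above, and using $y\geqslant0$ and Lemma 3.2, we pass from $k-1$ to $k$ in one round.

One further round gives (5), because $\alpha w_d\geqslant T_d+2c-4d\mathbf 1\geqslant v^\circ$ and $\kappa g_d(v^\circ)+2d>2\alpha d$. The number of lines is at most $(d+1)2^{4\delta}\leqslant2^n$. ∎

**Proposition 3.5.** *Inequality (5) has a proof of length at most $(1+\varepsilon)d$.*

**Proof.** Let $t=4\delta c-v^\circ$ and $\lambda=2-\alpha^d-1/\delta\in[0,1]$. Then $2\delta\lambda c=4\delta c-T_d-2c\leqslant t$. Combine $\lambda$ times row (2) with $1-\lambda$ times $\mathbf 1x\leqslant2\delta$ and with $y\geqslant0$. Rounding gives the line
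$$\mathbf 1x-ty\leqslant\delta+h,\qquad\text{where }h=\lfloor\delta\alpha^d\rfloor+1-\delta\leqslant d+d^2/\delta+1.$$
Now apply Lemma 3.2 $h$ times. Each application lowers the right-hand side by 1, and it suffices to raise $t_0$ by 1 each time. By (6), the value of $t_0$ in (5) exceeds $h$, so the last application can produce (5). The length is $h+1\leqslant d+d/K+2\leqslant(1+\varepsilon)d$. ∎

## 4. An Invariant of Cutting-Plane Proofs

We define the *label* of an inequality $ax+py+p_0y_0\leqslant b$ to be
$$z=\Big(\sum_ia_i\Big)c+p+\frac{p_0}{\kappa}\mathbf 1\ \in\mathbb R^m.$$
Labels depend linearly on the left-hand side, and the label of every line lies in $\mathbb Z^m+\mathbb R\mathbf 1$. The target has label
$$z^*=v^\circ-\big(g_d(v^\circ)+2d/\kappa\big)\mathbf 1.\tag{8}$$

The next lemma shows that only lines with right-hand side exactly $\delta$ can make the fastest possible progress.

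**Lemma 4.1.** *Fix a cutting-plane proof from the rows of $P$. Let $G_0,\dots,G_d:\mathbb R^m\to\mathbb R$ be convex functions with $G_0=M_0$ and $M_k\leqslant G_k\leqslant M_k+\delta$. Suppose that*
$$G_k(z)\leqslant\alpha\,G_{k-1}(z/\alpha)\tag{9}$$
*whenever $z$ is the label of a line of depth $k\leqslant d$ with right-hand side $\delta$.*

*Let $k\leqslant d$, and consider a nonnegative combination of rows and lines of depth at most $k$ that has right-hand side $\delta$. Then its label $z$ satisfies $G_k(z)\leqslant0$.*

**Proof.** Along any ray in direction $-e_j$, the convex function $G_k$ is bounded above and hence nonincreasing. So $Z_k=\{z:G_k(z)\leqslant0\}$ is convex and closed under decreasing components. It follows that
$$\mathcal C_k=\{(z,b):b>0,\ \delta z/b\in Z_k\}\cup\{(z,0):z\leqslant0\}$$
is a convex cone. The bounds on $G_k$ give
$$\{z:z\leqslant T_k-\delta\mathbf 1\}\subseteq Z_k\subseteq\{z:z\leqslant T_k\}.\tag{10}$$
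Since $T_{k-1}\geqslant2\delta^3\mathbf 1$, we also have
$$\Big(1+\frac1{\delta+1}\Big)T_{k-1}=T_k-\frac{T_{k-1}}{\delta(\delta+1)}\leqslant T_k-\delta\mathbf 1.\tag{11}$$
In particular, $\mathcal C_{k-1}\subseteq\mathcal C_k$. It therefore suffices to show that each row or line of depth $k$, with label $z$ and right-hand side $b$, satisfies $(z,b)\in\mathcal C_k$. We use induction on $k$.

We have $\mathcal C_0=\{(z,b):b\geqslant0,\ z\leqslant2bc\}$. Rows (1)–(3) have label $2\delta c$, and row (4) has label at most $2\delta c$. The lower bounds of the cube have nonpositive labels, and the upper bounds have labels at most $c$. This settles $k=0$.

Consider a line $ax+py+p_0y_0\leqslant b$ of depth $k\geqslant1$. By induction, $(z,b')\in\mathcal C_{k-1}$ for some $b'<b+1$. Since $(0,1)\in\mathcal C_0$, we get $(z,b+1)\in\mathcal C_{k-1}$. There are three cases.

*Case $b=\delta$.* Then $z/\alpha\in Z_{k-1}$, and (9) gives $z\in Z_k$.

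*Case $b\geqslant\delta+1$.* By (10), $\delta z/b\leqslant(1+1/b)T_{k-1}$. Hence $\delta z/b\in Z_k$ by (11) and (10).

*Case $b\leqslant\delta-1$.* The line holds for all 0/1-points with $\mathbf 1x\leqslant\delta$. Thus $b\geqslant0$, $p\leqslant b\mathbf 1$, and $p_0\leqslant b$. Moreover, the integral vector $a$ has fewer than $\delta$ positive entries. Setting exactly the corresponding variables to 1 shows that $\sum_ia_i\leqslant b$. Therefore $z\leqslant bc+2b\mathbf 1\leqslant2bc$, and $(z,b)\in\mathcal C_0$. ∎

**Corollary 4.2.** *Inequality (5) has depth exactly $d$.*

**Proof.** By Lemma 3.1, the functions $G_k=\bar g_k$ satisfy the hypotheses of Lemma 4.1 for every proof. A proof of (5) of depth less than $d$ would thus give $z^*\leqslant T_{d-1}$. However, (6) and (8) imply $z^*\geqslant T_d-(2d+4)\mathbf 1$, whereas $T_d-T_{d-1}\geqslant2\delta^2\mathbf 1$. Proposition 3.3 gives the upper bound. ∎

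Since Lemma 4.1 covers nonnegative combinations of lines, $d$ is also the least $k$ for which (5) is valid for the $k$-th Chvátal closure of $P$.

## 5. Choosing the Coefficients

We divide the levels into two ranges. The top $J$ steps will spread the trajectories from $v^*$ over many points. The bottom $L$ steps will make the differences $\Delta_{ij}g_k$ positive. Put
$$\ell=\lceil\log_2m\rceil,\qquad L=1+96\ell^2R,\qquad J=d-L .$$
Then $L=O(\sqrt d\log^3d)$ and $J=(1-o(1))d$. The *class* of $v\in\mathbb Z^m$ is the set $v+\mathbb Z\mathbf 1$.

### 5.1. Trajectories Rarely Meet

For $r=(r_1,\dots,r_J)$, write $\Phi_r=\varphi_{r_J}\circ\dots\circ\varphi_{r_1}$. Adding $(\delta+1)^Je_j$ to $v$ adds $\delta^Je_j$ to $\Phi_r(v)$. Hence $\Phi_{r'}(v)-\Phi_r(v)$ depends on $v$ only modulo $(\delta+1)^J$.

**Lemma 5.1.** *There is $\bar v\in\{0,\dots,(\delta+1)^J-1\}^m$ such that, for independent uniform $r$ and $r'$, the vectors $\Phi_r(\bar v)$ and $\Phi_{r'}(\bar v)$ lie in the same class with probability at most $d^{-(1-10/K-o(1))d}$.*

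**Proof.** It suffices to prove the bound for uniformly random $\bar v$. First fix $r$ and $r'$, and consider one component $a$ of $\bar v$. Let $a_0=a_0'=a$, and define
$$a_i=\varphi_{r_i}(a_{i-1}),\qquad a_i'=\varphi_{r_i'}(a_{i-1}'),\qquad D_i=a_i'-a_i,\qquad s_i=r_i'-r_i .$$
Let $\zeta_i$ be the remainder of $\delta a_{i-1}+r_i$ modulo $\delta+1$. The map $a\mapsto\delta a+r_1$ permutes the residues modulo $(\delta+1)^J$. So $\zeta_1$ and $a_1\bmod(\delta+1)^{J-1}$ are independent and uniform. By induction, all the $\zeta_i$ are independent and uniform. Thus
$$D_0=0,\qquad D_i=\Big\lfloor\frac{\delta D_{i-1}+s_i+\zeta_i}{\delta+1}\Big\rfloor$$
is a Markov chain on $\mathbb Z$. Let $\mu_i$ be the distribution of $D_i$, and put $Q_i=\sum_D\mu_i(D)^2$.

Let $p(D,E)$ denote the transition probabilities in step $i$. An integer has two representations $\delta D+\zeta$ with $0\leqslant\zeta\leqslant\delta$ if it is divisible by $\delta$, and one otherwise. Among $\delta+1$ consecutive integers, at most two are divisible by $\delta$. Therefore
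$$\sum_Dp(D,E)\leqslant\beta:=1+\frac2{\delta+1}.$$

Next, write $(\delta D+s_i)/(\delta+1)=E_0+f$ with $E_0\in\mathbb Z$ and $f=f_i(D)\in[0,1)$. If $f>0$, then $p(D,E_0+1)=f$ and $p(D+1,E_0+1)\geqslant1-f$. For each $E$, apply the identity
$$\Big(\sum_Dp_D\mu_D\Big)^2=\Big(\sum_Dp_D\Big)\Big(\sum_Dp_D\mu_D^2\Big)-\sum_{D<D'}p_Dp_{D'}(\mu_D-\mu_{D'})^2$$
with $p_D=p(D,E)$ and $\mu_D=\mu_{i-1}(D)$. Summing over $E$, we obtain for every $D$ that
$$Q_i\leqslant\beta Q_{i-1}-f_i(D)\big(1-f_i(D)\big)\big(\mu_{i-1}(D)-\mu_{i-1}(D+1)\big)^2.\tag{12}$$
In particular, $\beta^{-i}Q_i$ is nonincreasing and starts at 1. Note that $\beta^J\leqslant2$.

Set $\theta=d^{-2/K}$ and $\gamma=d^{10/K-1}$. Let $D_i^*$ be the least $D$ maximizing $|\mu_{i-1}(D)-\mu_{i-1}(D+1)|$. Call step $i$ *active* if $\gamma\leqslant f_i(D_i^*)\leqslant1-\gamma$.

Suppose $Q_J>2\theta$. Then every $Q_{i-1}$ exceeds $\theta$, so $\mu_{i-1}$ exceeds $\theta$ at some point. At one of the next $\lceil2/\theta\rceil$ integers it is at most $\theta/2$. The largest difference between neighbors is therefore at least $\theta^2/6$. By (12), each active step lowers $\beta^{-i}Q_i$ by at least $\gamma\theta^4/144$. Hence the number of active steps is at most
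$$A=144/(\gamma\theta^4)=144\,d^{1-2/K}=o(d).$$

Now let $r$ and $r'$ be random. The number $D_i^*$ depends only on $s_1,\dots,s_{i-1}$. Given these, $s_i$ is uniform modulo $\delta+1$. So step $i$ is inactive with conditional probability at most $2\gamma+1/(\delta+1)\leqslant3\gamma$. It follows that
$$\Pr[Q_J>2\theta]\leqslant2^J(3\gamma)^{J-A}=d^{-(1-10/K-o(1))d}.$$

Finally, fix $r$ and $r'$ with $Q_J\leqslant2\theta$. The $m$ components of $\Phi_{r'}(\bar v)-\Phi_r(\bar v)$ are independent with distribution $\mu_J$. They are all equal with probability
$$\sum_D\mu_J(D)^m\leqslant Q_J^{m/2}\leqslant2^{m/2}d^{-d}=d^{-(1-o(1))d}.$$
Adding the two bounds proves the lemma. ∎

### 5.2. Strict Submodularity

Write the indices $1,\dots,m$ as distinct binary strings of length $\ell$. For positions $q,q'$ and bits $u,u'$, consider the set of indices that have bit $u$ in position $q$ or bit $u'$ in position $q'$. This gives a list of $4\ell^2$ sets with two properties.

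* For distinct $i,j$, some set contains $i$ but not $j$.
* For distinct $i,j,h$, some set contains $i$ and $j$ but not $h$.

Let $B_2,\dots,B_L$ consist of $24R$ copies of this list. Put $B_1=\emptyset$ and $\sigma=d^{-1/4}$.

**Lemma 5.2.** *There are $c,v^*\in\mathbb Z^m$ with $\delta^2\mathbf 1\leqslant c\leqslant(\delta+1)^d\mathbf 1$, $\|v^*-T_d\|\leqslant1$, and $v^*\equiv\bar v\pmod{(\delta+1)^J}$, such that for $k=1,\dots,L$ there is $b_k\in\mathbb Z^m$ with*
$$\Big\|\frac{T_k}{\delta+1}+b_k+\sigma\chi^{B_k}\Big\|\leqslant\frac2{\delta+1}.\tag{13}$$

**Proof.** Start with $v^*=\bar v$, and write $X_k=\alpha^{k-d}v^*$. Adding $(\delta+1)^{d-k}$ to a component of $v^*$ adds $\delta^{d-k}$ to that component of $X_k$. It changes each $X_{k'}$ with $k'>k$ by a multiple of $\delta+1$. Also, $\delta$ is coprime to $2(\delta+1)$.

For $k=L,L-1,\dots,2$ in turn, we can therefore add at most $\delta$ copies of $(\delta+1)^{d-k}$ to each component so that $X_k$ is within distance $1/2$ of $-\sigma(\delta+1)\chi^{B_k}$ modulo $\delta+1$. Then we add fewer than $2(\delta+1)$ copies of $(\delta+1)^{d-1}$ to each component so that $X_1$ is within distance $1/2$ of $2(\delta+1)\mathbb Z^m$. Finally we add $2(\delta+1)^d\mathbf 1$. No step disturbs the conditions already arranged or the residue modulo $(\delta+1)^J$.

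Let $c$ be the integral vector with $\|X_1-2(\delta+1)c\|\leqslant1/2$. The components of $v^*$ lie between $2(\delta+1)^d$ and $5(\delta+1)^d$, which gives the bounds on $c$. Since $T_1=2(\delta+1)c$, we have $\|X_k-T_k\|\leqslant\alpha^{k-1}/2\leqslant1$ for $1\leqslant k\leqslant d$. The remaining claims follow. ∎

We fix this choice of $c$ and $v^*$. By (6), all coefficients in (1)–(5) then have $O(n\log n)$ bits.

**Lemma 5.3.** *Let $L\leqslant k\leqslant d$, and let $v\in\mathbb Z^m$ satisfy $\|v-T_k\|\leqslant2R$. Then $\Delta_{ij}g_k(v)\geqslant\delta^{-k}$ for all $i\neq j$.*

**Proof.** We construct one of the sequences counted in Lemma 3.1(iii).

First follow a random trajectory from $v$ down to level $L$. The probability that the image of $v+e_i$ or of $v+e_j$ merges with that of $v$ is at most $2d/(\delta+1)\leqslant1/10$. By Lemma 2.1, some trajectory avoids both mergers and has $\|v_L-T_L\|\leqslant3R$. Fix it.

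In each further step, the distance from $T_l$ grows by at most 1. So every vector $u$ that we meet at a level $l\leqslant L$, including the images of $v+e_i$ and $v+e_j$, satisfies $\|u-T_l\|\leqslant3R+L+1=o(\sigma\delta)$. By (13),
$$\varphi_r(u)=u+\Big\lfloor\frac{r\mathbf 1-u}{\delta+1}\Big\rfloor=u+b_l+\Big\lfloor\frac r{\delta+1}\mathbf 1+\sigma\chi^{B_l}+\eta\Big\rfloor,\qquad\|\eta\|=o(\sigma).$$
For $r=\lfloor\delta/2\rfloor$, this equals $u+b_l$. For $r=\lfloor(1-\sigma/2)(\delta+1)\rfloor$, it equals $u+b_l+\chi^{B_l}$, and we say that $B_l$ is *selected*. Both choices act as translations, so they cause no mergers.

If no set is selected, the final vector $w=v_0-T_0$ is integral. Since $T_l-T_{l-1}=T_l/(\delta+1)$, it satisfies
$$\|w\|\leqslant3R+L\Big(\sigma+\frac2{\delta+1}\Big)\leqslant4R.$$
Selecting a set adds its incidence vector to $w$.

Assume $w_i\leqslant w_j$. Select $w_j-w_i\leqslant8R$ copies of a set that contains $i$ but not $j$. Now $w_i=w_j\geqslant-4R$, and every component is at most $12R$. Next select $16R$ further copies of every set in the list that contains both $i$ and $j$. Each other index is missing from one of these sets. Hence $i$ and $j$ now both attain the maximum of $w$, as required. ∎

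## 6. The Lower Bound on the Length

Call a trajectory $v_d=v^*,v_{d-1},\dots,v_L$ *tame* if $\|v_k-T_k\|\leqslant R$ for all $L\leqslant k\leqslant d$.

**Lemma 6.1.** *Let $v_d,\dots,v_L$ be a tame trajectory. Every proof of (5) of depth $d$ contains a line of depth $L$ whose label lies in $v_L+\mathbb R\mathbf 1$.*

**Proof.** Suppose some proof of depth $d$ has no such line. We raise the functions $g_k$ slightly along the trajectory. For $k<L$ let $h_k=g_k$, and for $L\leqslant k\leqslant d$ let
$$h_k(v)=\begin{cases}g_k(v)+\delta^{-k}&\text{if }v\in v_k+\mathbb Z\mathbf 1,\\ g_k(v)&\text{otherwise.}\end{cases}$$
Then $h_k(v+\mathbf 1)=h_k(v)+1$. We check that $G_k=\bar h_k$ satisfies the hypotheses of Lemma 4.1 for this proof. Lemma 3.1 gives $G_0=M_0$ and $M_k\leqslant G_k\leqslant M_k+2d+2\leqslant M_k+\delta$.

For convexity, let $k\geqslant L$ and consider a unit square $v,\,v+e_i,\,v+e_j,\,v+e_i+e_j$. Since $m\geqslant3$, at most one corner lies in the class of $v_k$. If none does, then $\Delta_{ij}h_k(v)=\Delta_{ij}g_k(v)\geqslant0$. If one does, we may translate the square by a multiple of $\mathbf 1$ and assume that this corner is $v_k$. Then $\|v-T_k\|\leqslant R+1$, and Lemma 5.3 gives
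$$\Delta_{ij}h_k(v)\geqslant\Delta_{ij}g_k(v)-\delta^{-k}\geqslant0.$$
Thus every $G_k$ is convex by Lemma 2.2.

It remains to verify (9). Both sides increase by $s$ when $s\mathbf 1$ is added to $z$, so we may replace the label by an integral vector $v$. If $h_k(v)=g_k(v)$, then (9) follows from $h_{k-1}\geqslant g_{k-1}$. Otherwise we may take $v=v_k$, and our assumption on the proof forces $k>L$. Since $v_{k-1}=\varphi_r(v_k)$ for at least one $r$,
$$\alpha G_{k-1}(v_k/\alpha)=\frac1\delta\sum_{r=0}^\delta h_{k-1}(\varphi_r(v_k))\geqslant g_k(v_k)+\delta^{-k}=G_k(v_k).$$

Lemma 4.1 now gives $G_d(z^*)\leqslant0$. But $v^\circ$ lies in the class of $v_d=v^*$, so (8) yields
$$G_d(z^*)=\delta^{-d}-\frac{2d}{\kappa}=\frac{\delta-2d}{\delta^{d+1}}>0,$$
a contradiction. ∎

**Proof of Theorem 1.2.** Take the system (1)–(4), which has $4\delta+3<n$ rows, together with the bounds of the cube. Take (5) as the inequality, with $c$ and $v^*$ from Lemma 5.2. Its depth is $d$ by Corollary 4.2. Parts (b) and (c) are Propositions 3.4 and 3.5.

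For (a), let $N$ be the number of classes that contain the endpoint of a tame trajectory. By Lemma 2.1 and $\|v^*-T_d\|\leqslant1$, a random trajectory from $v^*$ is tame with probability at least $3/4$. By the Cauchy–Schwarz inequality, two independent trajectories therefore reach the same class at level $L$ with probability at least $9/(16N)$. Since $v^*\equiv\bar v\pmod{(\delta+1)^J}$, Lemma 5.1 gives
$$N\geqslant d^{(1-10/K-o(1))d}.$$
As $10/K\leqslant\varepsilon/2$ and $n=O(d)$, we have $N\geqslant n^{(1-\varepsilon)d}$ for large $d$.

Endpoints in different classes give disjoint sets $v_L+\mathbb R\mathbf 1$. By Lemma 6.1, every proof of depth $d$ has at least $N$ lines. ∎

## 7. Concluding Remarks

Together with Theorem 1.1, our result determines the largest length needed by proofs of minimum depth when that depth is $O(n)$: it is $2^{\Theta(n\log n)}$. Depths in the cube can be as large as $\Theta(n^2)$. We do not know whether proofs of minimum depth can then need length $n^{\Theta(n^2)}$.

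Our lower bound applies only at the minimum depth, and Proposition 3.4 shows that the superexponential behavior of this example disappears with one extra round. It would be interesting to know how many extra rounds such behavior can survive in other examples. We also leave open whether it occurs for facets of the integer hull, for polytopes without integer points, or for systems with polynomially bounded coefficients.
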